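# A Short Convergence Proof for Distributed Policy Evaluation with Fractional Order Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent reinforcement learning, a common policy can be evaluated by minimizing a quadratic function under a consensus constraint. Dai et al. proposed primal-dual dynamics for this problem, with Caputo orders $0<\alpha<2$ and $0<\beta<1$. They stated convergence when $\alpha<1$ and when $\alpha+\beta=2$. We prove both statements by one short argument, assuming a connected undirected network and a positive definite Hessian. The argument covers the whole range $\alpha+\beta\le2$, allows arbitrary initial data, and gives an algebraic rate. It consists of one matrix inequality and one Laplace inversion. A two-agent example shows that convergence can fail when $\alpha+\beta>2$.

## 1. Introduction

Policy evaluation is a basic task of reinforcement learning. In its multiagent form, each agent sees only its own reward, and the agents must agree on a value function by communicating with their neighbors. With linear function approximation, this is a distributed quadratic optimization problem.

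Dai et al. [1] treat it by primal-dual dynamics of fractional orders $\alpha$ and $\beta$. Their Theorem 1 asserts convergence for $0<\alpha,\beta<1$, and their Theorem 2 for $1<\alpha<2$ with $\alpha+\beta=2$. The arguments use an infinite-dimensional frequency distributed model, two Lyapunov functions, and LaSalle's principle. The precompactness of trajectories needed for that principle is not checked. Also, the Lyapunov derivative in [1, (27)] is a bilinear expression in two different vectors, so its claimed sign does not follow.

For orders at most one, a second route is to diagonalize the dynamics and apply the theory of planar fractional systems. That theory first locates the zeros of a characteristic function. It then obtains decay from asymptotic expansions of Laplace transforms, as in Brandibur and Kaslik [2, 3], or from Hankel contour estimates, as in Diethelm, Thai, and Tuan [4]. It already yields the rate $t^{-\min\{\alpha,\beta\}}$ in that range. For $\alpha+\beta=2$, the characteristic function is that of the fractionally damped oscillator [5]; see [6] for related multiterm equations.

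We borrow two ideas. The first is to multiply a characteristic function by a power of $s$ and take real parts, which is used in [3] to exclude zeros. The second is to bound a function through the derivative of its Laplace transform in the right half-plane, a standard device for parabolic Volterra equations [7]. Our observation is that the first idea, with a symmetric choice of the power, gives a uniform matrix bound from which the estimate needed for the second follows by algebra.

The contributions are as follows:

(1) Both theorems of [1] receive a single proof, based on the contraction principle, Fourier inversion, and Cauchy's theorem on a rectangle. It needs no auxiliary state space, invariance principle, diagonalization, fractional stability criterion, or information about the left half-plane.

(2) Under Assumptions 1 and 2 below, the same proof gives a rate for all $\alpha>0$ and $0<\beta<1$ with $\alpha+\beta\le2$.

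(3) An example shows that the bound on $\alpha+\beta$ cannot be relaxed in general.

Section 2 sets up the problem. Section 3 states the algorithm and proves its convergence. Section 4 gives the example, and Section 5 concludes.

## 2. Problem Formulation

**2.1. Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $u^\dagger$ for the conjugate transpose, $\otimes$ for the Kronecker product, and $\mathbf 1$ for the all-ones vector. Complex powers on $\mathbb C_+=\{s:\operatorname{Re}s>0\}$ take their principal values.

**Definition 1.** For $a>0$ and $m=\lceil a\rceil$, the fractional integral and the Caputo derivative are

$$J^af(t)=\frac1{\Gamma(a)}\int_0^t(t-\tau)^{a-1}f(\tau)\,d\tau,\qquad \mathcal D^af=J^{m-a}f^{(m)},$$

where $J^0$ is the identity.

The kernel of $J^a$ has Laplace transform $s^{-a}$. Hence $J^a$ multiplies Laplace transforms by $s^{-a}$. For $\sigma>0$, it also has operator norm at most $\sigma^{-a}$ with respect to the weighted norm $\sup_t e^{-\sigma t}\|f(t)\|$.

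**2.2. Graph Theory.** The $n$ agents are the vertices of a graph with positive edge weights and Laplacian $L_0$. Each agent holds a parameter in $\mathbb R^d$, and we put $L=L_0\otimes I_d$.

**Assumption 1.** The graph is undirected and connected.

Thus $L$ is symmetric and positive semidefinite, with kernel $\{\mathbf 1\otimes u:u\in\mathbb R^d\}$. The common range of $L$ and $L^2$ is the orthogonal complement of this kernel. It consists of the vectors whose $n$ blocks sum to zero.

**2.3. Policy Evaluation.** In [1], the sampled and regularized projected Bellman error leads to

$$\min_{u\in\mathbb R^d}\ \frac1{2n}\sum_{i=1}^n(\hat Au-\hat b_i)^T\hat C^{-1}(\hat Au-\hat b_i)+\frac\rho2\|u\|^2.\tag{1}$$

The matrix $\hat A$ and the symmetric positive definite matrix $\hat C$ come from the shared features. The vector $\hat b_i$ depends on the rewards of agent $i$, and $\rho\ge0$. Put

$$Q=\hat A^T\hat C^{-1}\hat A+\rho I,\qquad c_i=\hat A^T\hat C^{-1}\hat b_i.$$

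**Assumption 2.** The Hessian $Q$ is positive definite.

This says exactly that (1) has a unique minimizer, as in [1]. It holds if $\rho>0$ or if $\hat A$ has full rank. The minimizer is $\theta^*=\frac1nQ^{-1}\sum_i c_i$.

## 3. Fractional Order Dynamics for Policy Evaluation

Stack the local estimates $\theta_i$, the multipliers $\lambda_i$, and the vectors $c_i$ into $\theta,\lambda,c\in\mathbb R^{nd}$. The matrix $H=I_n\otimes Q+L$ is symmetric positive definite. Algorithm 1 of [1], whose orders $\alpha_1,\alpha_2$ we call $\alpha,\beta$, is

$$\mathcal D^\alpha\theta=c-H\theta-L\lambda,\qquad \mathcal D^\beta\lambda=L\theta,\tag{2}$$

where $0<\alpha<2$ and $0<\beta<1$. Applying $J^\alpha$ and $J^\beta$ gives the usual integral form

$$\theta=\theta(0)+tv+J^\alpha(c-H\theta-L\lambda),\qquad \lambda=\lambda(0)+J^\beta L\theta.\tag{3}$$

Here $v=\dot\theta(0)$ if $\alpha>1$, and $v=0$ otherwise. By a solution we mean a continuous solution of (3). The algorithm in [1] starts from $\theta(0)=\lambda(0)=0$, but we allow any initial data.

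For large $\sigma_0$, the right side of (3) is a contraction in the weighted norm of Section 2.1 with $\sigma=\sigma_0$, both on $[0,\infty)$ and on every $[0,T]$. So there is exactly one solution, and it is $O(e^{\sigma_0t})$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha>0$, $0<\beta<1$, and $\alpha+\beta\le2$. For every solution of (2), there is a constant $K$ such that*

$$\|\theta(t)-\mathbf 1\otimes\theta^*\|\le Kt^{-\delta}\quad(t>0),\qquad 
\delta=\begin{cases}\min\{\alpha,\beta\},&v=0,\\ \min\{\alpha-1,\beta\},&v\ne0.\end{cases}$$

*In both cases $0<\delta<1$, so every $\theta_i(t)$ converges to the optimal solution $\theta^*$.*

*Proof.* **Step 1: transform the error.** Let $x=\theta-\mathbf 1\otimes\theta^*$, so that $L\theta=Lx$. The blocks of $c-H(\mathbf 1\otimes\theta^*)-L\lambda(0)$ sum to $\sum_ic_i-nQ\theta^*=0$. This vector therefore equals $L^2w$ for some $w$. Eliminating $\lambda$ from (3) gives

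$$x=x(0)+tv+J^\alpha\big(L^2w-Hx-L^2J^\beta x\big).$$

For $\operatorname{Re}s>\sigma_0$, the Laplace transform $X$ of $x$ thus satisfies $MX=F$, where

$$M(s)=s^\alpha I+H+s^{-\beta}L^2,\qquad F(s)=s^{\alpha-1}x(0)+s^{\alpha-2}v+s^{-1}L^2w.\tag{4}$$

**Step 2: bound $M^{-1}$.** Write $s=re^{\mathrm i\varphi}$ with $|\varphi|<\pi/2$. Put $\psi=(\alpha+\beta)\varphi/2$ and $\eta=(\alpha-\beta)\varphi/2$. Then

$$e^{-\mathrm i\eta}M=r^\alpha e^{\mathrm i\psi}I+e^{-\mathrm i\eta}H+r^{-\beta}e^{-\mathrm i\psi}L^2.$$

Since $\alpha+\beta\le2$, we have $\cos\psi\ge0$ and $|\alpha-\beta|<2$. Let $h_0>0$ be the least eigenvalue of $H$. Every complex unit vector $u$ satisfies

$$\|Mu\|\ge\operatorname{Re}\big(e^{-\mathrm i\eta}u^\dagger Mu\big)\ge h_0\cos\frac{(\alpha-\beta)\pi}4>0.\tag{5}$$

Hence $G=M^{-1}$ is holomorphic and bounded on $\mathbb C_+$, and $X=GF$ extends holomorphically to $\mathbb C_+$.

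**Step 3: bound $X'$.** All bounds in this step are uniform on $\mathbb C_+$. In the identity

$$s^\alpha G+s^{-\beta}GL^2=I-GH,$$

the right side is bounded. The first term on the left is bounded for $|s|\le1$, and the second for $|s|\ge1$. So both are bounded everywhere. Since $G$ is also bounded, we obtain the intermediate powers:

$$s^aG=O(1)\quad(0\le a\le\alpha),\qquad s^{-b}GL^2=O(1)\quad(0\le b\le\beta).$$

By the choice of $\delta$, each term of

$$s^{1-\delta}X=s^{\alpha-\delta}Gx(0)+s^{\alpha-1-\delta}Gv+s^{-\delta}GL^2w$$

is therefore bounded. So is $s^{2-\delta}GF'$, which consists of the same three terms multiplied by $\alpha-1$, $\alpha-2$, and $-1$. Finally, $sGM'=\alpha s^\alpha G-\beta s^{-\beta}GL^2$ is bounded. Differentiating $MX=F$ now gives a constant $K_1$ with

$$\|X'(s)\|=\|GF'-GM'X\|\le K_1|s|^{\delta-2}\qquad(s\in\mathbb C_+).\tag{6}$$

**Step 4: invert.** The continuous function $tx(t)$ has Laplace transform $-X'$. By (6) and $\delta<1$, this transform is integrable on every vertical line in $\mathbb C_+$. For $\sigma>\sigma_0$ and $t>0$, Fourier inversion gives

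$$tx(t)=-\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\sigma}e^{st}X'(s)\,ds.$$

By Cauchy's theorem, the integral is the same for all $\sigma>0$, because (6) makes the contributions of the horizontal sides of a tall rectangle tend to zero. Taking $\sigma=1/t$ and $s=(1+\mathrm i\omega)/t$, we find

$$t\|x(t)\|\le\frac{eK_1}{2\pi}\,t^{1-\delta}\int_{\mathbb R}|1+\mathrm i\omega|^{\delta-2}\,d\omega=Kt^{1-\delta}.\qquad\blacksquare$$

The case $0<\alpha,\beta<1$ gives Theorem 1 of [1]. The case $1<\alpha<2$, $\beta=2-\alpha$ gives Theorem 2 of [1], for every initial velocity.

## 4. Analytical Example

This section is not needed for the proof. It shows that for each pair of orders with $0<\alpha<2$, $0<\beta<1$, and $\alpha+\beta>2$, some instance satisfying Assumptions 1 and 2 diverges.

Take $d=1$ and two agents joined by an edge of weight $\ell/2>0$. Let $Q=q>0$ and $c=(1,-1)^T$. These data arise from $\hat C=1$, $\hat A^2=\rho=q/2$, and $\hat b_1=-\hat b_2=1/\hat A$. With zero initial data, symmetry gives $\theta=(y,-y)^T$. By (3), the Laplace transform $Y$ of $y$ satisfies

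$$s\,p(s)Y(s)=1,\qquad p(s)=s^\alpha+q+\ell+\ell^2s^{-\beta},\tag{7}$$

for large $\operatorname{Re}s$.

Choose $\varphi$ with $\pi/(\alpha+\beta)<\varphi<\pi/2$. Then $\sin(\alpha\varphi)$ and $\sin(\beta\varphi)$ are positive, while $\sin((\alpha+\beta)\varphi)$ is negative. For $r>0$, set

$$\ell=r^{(\alpha+\beta)/2}\sqrt{\frac{\sin(\alpha\varphi)}{\sin(\beta\varphi)}},\qquad q=-r^\alpha\,\frac{\sin((\alpha+\beta)\varphi)}{\sin(\beta\varphi)}-\ell.$$

Since $\alpha>1>\beta$, we can fix $r$ so large that $q>0$. Taking real and imaginary parts shows that $p(re^{\mathrm i\varphi})=0$.

If $y$ were bounded, then $Y$ would be holomorphic on $\mathbb C_+$, and (7) would hold there by the identity theorem. This is impossible at $s=re^{\mathrm i\varphi}$. Hence $\theta$ is unbounded.

## 5. Conclusion

For a connected undirected network and a positive definite Hessian, both convergence theorems of Dai et al. follow from inequality (5) by differentiating and inverting a Laplace transform. Within the design range $0<\alpha<2$, $0<\beta<1$, the algorithm converges on every such instance exactly when $\alpha+\beta\le2$. The argument uses the linearity of the dynamics and does not address nonquadratic objectives.

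## References

[1] W. Dai, W. Wang, Z. Mao, R. Jiang, F. Nian, and T. Li, "Distributed policy evaluation with fractional order dynamics in multiagent reinforcement learning," *Security and Communication Networks*, vol. 2021, Article ID 1020466, 2021.

[2] O. Brandibur and E. Kaslik, "Stability of two-component incommensurate fractional-order systems and applications to the investigation of a FitzHugh-Nagumo neuronal model," arXiv:1709.09544, 2017.

[3] O. Brandibur and E. Kaslik, "Exact stability and instability regions for two-dimensional linear autonomous multi-order systems of fractional-order differential equations," *Fractional Calculus and Applied Analysis*, vol. 24, no. 1, pp. 225–253, 2021.

[4] K. Diethelm, H. D. Thai, and H. T. Tuan, "Asymptotic behaviour of solutions to non-commensurate fractional-order planar systems," arXiv:2205.01744, 2022.

[5] R. Gorenflo and F. Mainardi, "Fractional calculus: integral and differential equations of fractional order," arXiv:0805.3823, Section 4.

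[6] O. Brandibur and E. Kaslik, "Stability analysis of multi-term fractional-differential equations with three fractional derivatives," arXiv:2005.11486, 2020.

[7] J. Prüss, *Evolutionary Integral Equations and Applications*, Monographs in Mathematics, vol. 87, Birkhäuser, Basel, 1993.
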